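# Non-Stationary Limit Points of a Line Search Exact Penalty Method with Steering Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search exact penalty method of Byrd, Lopez-Calva and Nocedal aims to obtain the convergence guarantees of a trust region method without restricting the step. This paper shows that it can have infeasible limit points that are not stationary for the constraint violation. We construct a feasible $C^\infty$ problem in two variables on which, from an open set of starting points and for every admissible penalty update, the iterates converge to such a point once an arbitrarily sparse subsequence is removed. We also determine when the failure is excluded. Suppose that the iterates are bounded and the Hessian approximations are bounded and uniformly positive definite. If the constraints are polynomial, analytic or definable, and a rejected penalty parameter $\pi$ is replaced by a value of size $o(\pi^2)$, then every infeasible limit point is stationary. A polynomial example shows that $o(\pi^2)$ cannot be relaxed to $O(\pi^2)$.

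## 1 Introduction

Line search methods based on linearized constraints can fail when their search directions become very long. The examples of Powell [14], Wächter and Biegler [15], and Byrd, Marazzi and Nocedal [8] all exhibit convergence to points at which the constraint violation can still be reduced to first order. The usual remedy is a trust region.

Byrd, Lopez-Calva and Nocedal [7] proposed a different remedy. They compute the step from an unconstrained model of the $\ell_1$ penalty function, and choose the penalty parameter by the steering rules of [9]. When the parameter tends to infinity, their Theorem 3.12 states that *some* limit point is an infeasible stationary point or a feasible point violating the Mangasarian–Fromovitz constraint qualification (MFCQ). Their closing section draws a stronger conclusion: that *all* limit points are of one of these two kinds or are KKT points, so that the penalty approach regularizes the iteration as a trust region does. (We refer throughout to the version of [7] dated January 11, 2009.)

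Stationarity of all infeasible limit points is known for related methods that use a trust region [16], or that keep the Hessian approximation on the scale of the constraint violation [3, 4]. The methods in [5, 13] obtain bounded directions by relaxing the linearized constraints. None of these safeguards is present in [7], and to our knowledge the stronger conclusion has been neither proved nor refuted.

In this paper we show that it is false. In our first example, which is infinitely differentiable, the iterates have exactly two limit points. One is the infeasible stationary point promised by [7, Theorem 3.12], and it is approached along a subsequence that can be prescribed to be as sparse as we like. The other is infeasible and not stationary. The example depends on the constants of the algorithm, but it defeats every admissible choice of penalty parameters, radii and Hessian approximations. The closest precedent we know is Yuan's example [17], in which an unconstrained trust region method with simple decrease has both stationary and non-stationary limit points.

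We then ask what can be saved. Under the boundedness assumptions of [7], we prove that all infeasible limit points are stationary if the constraints are definable in an o-minimal structure and the penalty increases are subquadratic. This covers the tenfold increases used in the experiments of [7]. Our second example shows that quadratic increases fail on a polynomial problem. A contrast between smooth and analytic data is familiar in unconstrained descent methods [1], and Bolte and Pauwels [2] use definability to analyze penalty SQP methods. In their setting a constraint qualification makes the penalty parameter eventually constant, whereas the difficulty here arises only when it diverges.

The algorithm is stated in the next section. Section 3 proves the positive result, and Section 4 presents the two examples.

## 2 The Line Search Penalty Method

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad g_i(x)\ge0,\ i\in\mathcal I .$$

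Let $c=(h,-g)$ and $\Lambda=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. The $\ell_1$ constraint violation and the penalty function are

$$v(x)=\max_{\lambda\in\Lambda}\lambda^Tc(x),\qquad \phi_\pi(x)=f(x)+\pi v(x).$$

At an iterate $x_k$, given a symmetric positive definite matrix $W_k$, define

$$m_k(d)=\max_{\lambda\in\Lambda}\lambda^T\big(c(x_k)+\nabla c(x_k)^Td\big),\qquad p_k(d)=\nabla f(x_k)^Td+\tfrac12d^TW_kd,$$

and $q_k^\pi(d)=f(x_k)+p_k(d)+\pi m_k(d)$. We write $d_k(\pi)$ for the unique minimizer of $q_k^\pi$, and

$$Q_k(\pi)=q_k^\pi(0)-q_k^\pi(d_k(\pi)).$$

By convexity, $d=d_k(\pi)$ if and only if there is a multiplier $\lambda\in\pi\Lambda$ with

$$\nabla f(x_k)+W_kd+\nabla c(x_k)\lambda=0,\qquad \lambda^T\big(c(x_k)+\nabla c(x_k)^Td\big)=\pi m_k(d).\tag{2.1}$$

Let $d_k^{\rm LP}$ minimize $m_k(d)$ subject to $\|d\|_\infty\le\Delta_k$, and let $\chi_k=m_k(0)-m_k(d_k^{\rm LP})$. The steering rules use the two tests

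$$m_k(0)-m_k(d_k(\pi))\ge\epsilon_1\chi_k,\tag{2.2}$$

$$Q_k(\pi)\ge\epsilon_2\pi\chi_k.\tag{2.3}$$

**Algorithm I** (Byrd, Lopez-Calva and Nocedal [7])

Choose $x_1$, $\pi_1>0$, $\rho>0$, $0<\epsilon_2<\epsilon_1<1$, $\tau,\eta\in(0,1)$ and $0<\Delta_{\min}\le\Delta_1\le\Delta_{\max}$. Every increase of $\pi$ below is by at least $\rho$. For $k=1,2,\dots$:

1. Set $\pi=\pi_k$. Stop if $d_k(\pi)=0$ and $v(x_k)=0$.
2. If $m_k(d_k(\pi))=0$, go to Step 6.
3. Stop if $\chi_k=0<v(x_k)$.
4. (a) If $m_k(d_k^{\rm LP})=0$, increase $\pi$ so that $m_k(d_k(\pi))=0$. (b) Otherwise, if (2.2) fails, increase $\pi$ so that it holds.
5. If (2.3) fails, increase $\pi$ so that it holds.
6. Set $\pi_{k+1}=\pi$, $d_k=d_k(\pi)$ and $Q_k=Q_k(\pi)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$\phi_\pi(x_k)-\phi_\pi(x_k+\alpha d_k)\ge\eta\alpha Q_k.\tag{2.4}$$
7. Set $x_{k+1}=x_k+\alpha_kd_k$ and choose $\Delta_{k+1}\in[\Delta_{\min},\Delta_{\max}]$.

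The statement in [7] also admits $\epsilon_1=1$, but the analysis there divides by $1-\epsilon_1$, so we exclude this value. By [7, Lemma 3.5 and its proof], the algorithm is well defined and $m_k(d_k(\pi))$ is nonincreasing in $\pi$. Since $\chi_k\le m_k(0)$, it follows that *(2.2) holds for $\pi=\pi_{k+1}$ at every completed iteration*.

The algorithm leaves open the matrices $W_k$, the radii $\Delta_k$ and the sizes of the increases. A *run* is the sequence obtained from any admissible choice of these.

## 3 Convergence Analysis

Throughout this section we consider a run with the following properties. Unmarked norms are Euclidean.

**Assumptions I.**

A1. The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$, and $\{x_k\}$ is infinite and bounded.

A2. There are constants $0<\mu_{\min}\le\mu_{\max}$ with $\mu_{\min}I\preceq W_k\preceq\mu_{\max}I$ for all $k$.

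A point is *stationary for $v$* if no directional derivative of $v$ is negative there. Define

$$\chi(x)=v(x)-\min_{\|d\|_\infty\le\Delta_{\min}}\ \max_{\lambda\in\Lambda}\lambda^T\big(c(x)+\nabla c(x)^Td\big).$$

This function is continuous, satisfies $\chi(x_k)\le\chi_k$, and vanishes exactly at the stationary points of $v$ [7, Theorem 3.2(c)]. These include all feasible points.

By adding a constant to $f$, we may assume that $f(x_k)\ge0$ for all $k$. As in [7], we use the scaled values $\psi_k=f(x_k)/\pi_{k+1}+v(x_k)$. They are nonnegative, and (2.4) gives

$$\psi_k-\psi_{k+1}\ge\eta\alpha_kQ_k/\pi_{k+1}.\tag{3.1}$$

The first two lemmas adapt arguments from [7, Lemma 3.8].

**Lemma 3.1** *There is a constant $\nu>0$ such that, for all $k$ and all $\pi>0$,*

$$Q_k(\pi)\ge\max\big\{\tfrac12\mu_{\min}\|d_k(\pi)\|^2,\ \pi\chi_k-\nu\big\}.\tag{3.2}$$

*Moreover, (2.2) and (2.3) both hold whenever $\pi\chi_k\ge\nu_1:=\nu/(1-\epsilon_1)$.*

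**Proof.** The first bound in (3.2) follows from the strong convexity of $q_k^\pi$. Choose $\nu$ so that, for all $k$, we have $p_k\ge-\nu/2$ everywhere and $p_k(d)\le\nu/2$ for $\|d\|_\infty\le\Delta_{\max}$. The inequality $q_k^\pi(d_k(\pi))\le q_k^\pi(d_k^{\rm LP})$ then yields

$$Q_k(\pi)\ge\pi\chi_k-\nu,\qquad m_k(0)-m_k(d_k(\pi))\ge\chi_k-\nu/\pi .$$

The last claim follows because $\epsilon_2<\epsilon_1$. □

**Lemma 3.2** *We have $\chi_k\to0$ along every subsequence on which $d_k$ is bounded.*

**Proof.** Suppose that $d_k$ is bounded and $\chi_k\ge\zeta>0$ on an infinite set of indices. The models $m_k$ have a common Lipschitz constant $L$, so (2.2) gives $\|d_k\|\ge\epsilon_1\zeta/L$ on this set. Use the first bound in (3.2) if $\pi_{k+1}\le2\nu/\zeta$, and the second otherwise. This shows that $Q_k/\pi_{k+1}\ge\kappa$ for some $\kappa>0$.

By Taylor's theorem and the convexity of $q_k^\pi$, there is a constant $C$ such that, for these $k$, for $\pi=\pi_{k+1}\ge\pi_1$ and for $\alpha\in[0,1]$,

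$$\phi_\pi(x_k+\alpha d_k)\le q_k^\pi(\alpha d_k)+C\pi\alpha^2\le\phi_\pi(x_k)-\alpha Q_k+C\pi\alpha^2 .$$

Hence $\alpha_k\ge\min\{1,\tau(1-\eta)\kappa/C\}$. By (3.1), $\psi_k$ decreases by a fixed amount infinitely often, which is impossible. □

The directions are bounded in two simple situations. If $\{\pi_k\}$ is bounded, this follows from $p_k(d_k)\le\pi_{k+1}v(x_k)$. If $m_k$ has a zero $\bar d_k$ of bounded norm, it follows from $p_k(d_k)\le p_k(\bar d_k)$. The second situation occurs whenever Step 4(a) is executed. It also occurs near any non-stationary point of $v$ if there is only one constraint, so a counterexample needs at least two.

Lemma 3.2 also shows what a trust region would provide. If $q_k^\pi$ is minimized subject to $\|d\|_\infty\le\Delta_k$, both proofs remain valid, because $d_k^{\rm LP}$ is still admissible. Under Assumptions I, every limit point of that variant is therefore stationary for $v$.

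Without the trust region, a visit to a non-stationary point need not reduce $v$ by a fixed amount. The next result shows that the reduction is nevertheless at least of order $\pi^{-1/2}$.

**Lemma 3.3** *Suppose that a limit point $\hat x$ is not stationary for $v$. Then $\pi_k\to\infty$, $v(x_k)\to v(\hat x)>0$, and Step 4(a) is executed finitely often. Moreover, there is $\kappa>0$ such that*

$$v(x_j)-v(\hat x)\ge\kappa\,\pi_{j+1}^{-1/2}\tag{3.3}$$

*for infinitely many iterations $j$ at which the penalty parameter is increased.*

**Proof.** Choose $r,\zeta>0$ so that $\chi\ge\zeta$ on the ball $\mathcal B$ of radius $2r$ about $\hat x$. By Lemma 3.2 the directions are unbounded, so $\pi_k\to\infty$. Since $\psi_k$ is monotone and $f(x_k)/\pi_{k+1}\to0$, both $\psi_k$ and $v(x_k)$ converge to $v(\hat x)>0$. When Step 4(a) is executed, $d_k$ is bounded and $\chi_k=v(x_k)$. By Lemma 3.2 this happens finitely often.

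For large $k$ we have $\pi_k\zeta\ge\max\{\nu_1,2\nu\}$. Thus, by Lemma 3.1, the parameter is eventually never increased while the iterate is in $\mathcal B$. Take a large $k$ with $\|x_k-\hat x\|\le r$. Let $l>k$ be the first index with $x_l\notin\mathcal B$, which exists because the parameter diverges. Let $j<k$ be the last earlier iteration with an increase, and put $\pi=\pi_{j+1}$. For $k\le i<l$ we have $\pi_{i+1}=\pi$, and (3.2) gives

$$Q_i\ge\tfrac12\max\{\mu_{\min}\|d_i\|^2,\ \pi\zeta\}\ge\tfrac12\sqrt{\mu_{\min}\pi\zeta}\,\|d_i\|.$$

Summing (3.1), we obtain

$$\psi_j-v(\hat x)\ge\psi_k-\psi_l\ge\frac\eta2\sqrt{\frac{\mu_{\min}\zeta}{\pi}}\ \sum_{i=k}^{l-1}\|x_{i+1}-x_i\|\ge\frac{\eta r}2\sqrt{\frac{\mu_{\min}\zeta}{\pi}} .$$

Since $\psi_j-v(x_j)=O(1/\pi)$, and $j\to\infty$ as $k\to\infty$, (3.3) follows. □

We now bound the left side of (3.3) from above. We call $c$ *tame* if its restriction to every compact box is definable in an o-minimal structure on the real field [10]. Polynomials, semialgebraic functions and real analytic functions on $\mathbb R^n$ are tame. We use two standard facts [10, Section 4].

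- *Curve selection.* Every point in the closure of a definable set is the value at $s=0$ of a continuous definable curve that lies in the set for $s>0$.
- *Monotonicity.* A definable function of $s>0$ is $C^1$, monotone and of constant sign on some interval $(0,s_0)$.

The following argument is of the kind used for Łojasiewicz inequalities; see Kurdyka [12]. The point here is that the measure $\chi$ appears with exponent one, although $v$ is nonsmooth.

**Lemma 3.4** *If $c$ is tame, then for every $\bar x$ there is a constant $C$ such that $|v(x)-v(\bar x)|\le C\chi(x)$ for all $x$ near $\bar x$.*

**Proof.** By the minimax theorem, $\chi(x)=\min_{\lambda\in\Lambda}\Gamma(x,\lambda)$, where

$$\Gamma(x,\lambda)=\big[v(x)-\lambda^Tc(x)\big]+\Delta_{\min}\|\nabla c(x)\lambda\|_1 .$$

Both terms are nonnegative. If the claim fails, the definable set

$$\{(x,\lambda,t):\ \|x-\bar x\|<1,\ \lambda\in\Lambda,\ t>0,\ \Gamma(x,\lambda)<t\,|v(x)-v(\bar x)|\}$$

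has a point $(\bar x,\bar\lambda,0)$ in its closure. Select a curve $(x(s),\lambda(s),t(s))$ issuing from this point, and put $e(s)=|v(x(s))-v(\bar x)|$. Shorten the curve so that $t$, $e$ and all components of $x$, $\lambda$ and $c\circ x$ are monotone, and are $C^1$ and of constant sign for $s>0$. The functions $t$ and $e$ vanish at $0$ and are positive afterwards, so they are nondecreasing. Hence $\Gamma\le t(s)e(s)$ along the curve on $(0,s]$.

Because the signs are constant, there is a vertex $\sigma$ of $\Lambda$ with $v=\sigma^Tc$ along the curve. The functions $a_i=|\sigma_i-\lambda_i|$ and $b_i=|c_i\circ x|$ are monotone. Each product $(\sigma_i-\lambda_i)c_i$ is nonnegative, so

$$\sum_ia_ib_i=v-\lambda^Tc\le\Gamma .$$

For small $s$ we have $\max_{[0,s]}a_i\le2a_i(s)$ and $|b_i(s)-b_i(0)|\le b_i(s)$. Each bound follows from monotonicity if the function vanishes at $0$, and from continuity otherwise.

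Now integrate the identity $(v\circ x)'=(\nabla c\,\lambda)^Tx'+(\sigma-\lambda)^T(c\circ x)'$ over $(0,s)$. Since the components of $x$ and the functions $b_i$ are monotone,

$$e(s)\le\frac{t(s)e(s)}{\Delta_{\min}}\|x(s)-\bar x\|_1+2\sum_ia_i(s)b_i(s)\le t(s)e(s)\Big(\frac{\|x(s)-\bar x\|_1}{\Delta_{\min}}+2\Big).$$

Dividing by $e(s)$ and letting $s\to0$ gives a contradiction. □

We say that a run has *subquadratic increases* if there is a function $U$, with $U(\pi)/\pi^2\to0$ as $\pi\to\infty$, that has the following property. Whenever iteration $k$ increases the parameter without executing Step 4(a), we have $\pi_{k+1}\le U(\pi')$ for some $\pi'\ge\pi_k$ that violates (2.2) or (2.3). This holds if Steps 4(b) and 5 repeat the assignment $\pi\leftarrow U(\pi)$ until their tests are met, for instance with $U(\pi)=10\pi$.

We can now state the main result of this section.

**Theorem 3.5** *Suppose that Assumptions I hold, that $c$ is tame, and that the run has subquadratic increases. Then every limit point of $\{x_k\}$ is stationary for $v$.*

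**Proof.** Suppose that a limit point $\hat x$ is not stationary. Among the indices $j$ in (3.3), choose a subsequence along which Step 4(a) is not executed and $x_j$ converges, say to $\bar x$. Then $v(\bar x)=v(\hat x)$, and Lemma 3.4 gives $\kappa\pi_{j+1}^{-1/2}\le C\chi_j$ for large $j$. That is,

$$\pi_{j+1}\chi_j^2\ge(\kappa/C)^2 .\tag{3.4}$$

On the other hand, $\pi_{j+1}\le U(\pi'_j)$, where $\pi_j'\ge\pi_j\to\infty$ and, by Lemma 3.1, $\pi'_j\chi_j<\nu_1$. Therefore $\pi_{j+1}\chi_j^2\le\nu_1^2\,U(\pi_j')/(\pi_j')^2\to0$, which contradicts (3.4). □

## 4 Examples

We now show that neither tameness nor the restriction on the increases can be removed from Theorem 3.5. Both examples use the same mechanism. Near a stationary point of $v$, the penalty parameter becomes very large. The iterates then move to a non-stationary point. There the large parameter produces a long direction along which $v$ is almost constant, and the direction of rapid decrease is never used.

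### Example 1. A smooth problem on which every run fails

Fix the constants of Algorithm I and of A2. Fix also integers $2=k_1<k_2<\cdots$ with $k_{j+1}\ge k_j+3$. With $x=(u,w)\in\mathbb R^2$, consider

$$\text{minimize } u\quad\text{subject to}\quad w=0,\qquad H(u)+wG(u)=0.\tag{4.1}$$

Here $G:\mathbb R\to[0,2]$ is a $C^\infty$ function equal to $2$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Before constructing $H$, we describe an iteration on the axis $w=0$. Let

$$C_0=2+6\mu_{\max},\qquad\gamma_0=\min\{1,\ 1/\Delta_{\max},\ \mu_{\min}/(4\mu_{\max})\}.$$

**Lemma 4.1** *Suppose that A2 holds, $x_k=(u,0)$, $1\le H(u)\le2$, and $0<\gamma:=|H'(u)|\le\gamma_0$.*

*(a) If $\pi_k\ge C_0/\gamma^2$, then $d_k=(-H(u)/H'(u),0)$. The line search rejects a trial point $(u',0)$ if $H(u')\ge H(u)+\gamma$.*

*(b) If $u>0$ and $H'(u)<0$, then $\pi_{k+1}\ge1/\gamma$ and $d_k=(D,0)$ with $D\ge\epsilon_1\Delta_{\min}$. The line search rejects a trial point $(u',0)$ if $H(u')\ge H(u)$.*

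*(c) In both cases, a trial point $(u',0)$ satisfies (2.4) if $H(u)-|H(u')|\ge3\gamma|u'-u|$.*

**Proof.** Write $\pi=\pi_{k+1}$. At a trial point $(u',0)$, the left side of (2.4) is

$$u-u'+\pi\big(H(u)-|H(u')|\big).\tag{4.2}$$

The right side is positive when $d_k\ne0$.

(a) The stated vector $d$ satisfies $m_k(d)=0$ and $\|W_kd\|\le2\mu_{\max}/\gamma$. Solving the first equation of (2.1) for the multipliers gives $|\lambda_2|\le(1+2\mu_{\max})/\gamma^2$ and $|\lambda_1|\le2\mu_{\max}/\gamma+2|\lambda_2|\le C_0/\gamma^2$. Thus $d=d_k(\pi_k)$, and Step 2 applies. Since $|u'-u|\le2/\gamma\le\pi\gamma$, the quantity (4.2) is nonpositive when $H(u')\ge H(u)+\gamma$.

(b) Here $m_k(d)=|d_w|+|H(u)-\gamma d_u|$ for $d=(d_u,d_w)$, so $\chi_k=\gamma\Delta_k>0$ and the algorithm does not stop. Let $D$ be the first component of $d_k$. By (2.2),

$$\gamma D\ge m_k(0)-m_k(d_k)\ge\epsilon_1\gamma\Delta_{\min}.$$

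The inequality $q_k^\pi(d_k)\le q_k^\pi(0)$ gives $D+\frac12\mu_{\min}\|d_k\|^2\le\pi\gamma D$. Hence $\pi\gamma\ge1$ and $\|d_k\|\le2\pi\gamma/\mu_{\min}$. In (2.1) we therefore have $|\lambda_1|\le\|W_kd_k\|\le\pi/2$, which forces the second component of $d_k$ to vanish. Since $u'>u$, the quantity (4.2) is negative when $H(u')\ge H(u)$.

(c) In both cases $\pi\gamma\ge1$. Thus $\alpha Q_k\le(1+\pi\gamma)|u'-u|\le2\pi\gamma|u'-u|$, while (4.2) is at least $2\pi\gamma|u'-u|$. □

We follow the usual practice of prescribing the iterates first and fitting the function afterwards (see, e.g., [11]). There is one additional difficulty: in case (b) the step depends on $\pi_{k+1}$ and $W_k$, which we do not control. We therefore let this step land anywhere in an interval, and choose $H$ so that the next step maps the whole interval to one point.

**The locations.** Choose $r>0$ with $r\le\min\{\epsilon_1\Delta_{\min},\Delta_1/10,1/10\}$ and $1+6r<1/\tau$. Put

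$$r_j=4^{1-j}r,\qquad\omega=(1-\tau)/2,\qquad J_j=(-1-3r_j,\ 3r_j).$$

*Stage $j$* consists of the indices $k_j\le k<k_{j+1}$. For these indices define

$$a_{k_j}=r_j,\qquad a_{k_j+1}=2r_j,\qquad a_k=-1-3r_j+r_j\omega^{k-k_j}\quad(k\ge k_j+2).$$

Let $Z_k=\{a_k\}$, except that $Z_{k_j+1}=[(1+\tau/2)r_j,\,2r_j]$. These sets are pairwise disjoint and accumulate only at $-1$ and $0$. Choose $C^\infty$ functions $\theta_k:\mathbb R\to[0,1]$, $k\ge2$, with $\theta_k=1$ on an open interval $N_k\supset Z_k$. We take their supports to be pairwise disjoint compact intervals, contained in $J_j\setminus[-1,0]$ when $k$ is in stage $j$.

**The background.** The set $Z=[-1,0]\cup\bigcup_kZ_k$ is a compact subset of $(-2,\Delta_1/2)$. Hence there is a $C^\infty$ function $B\ge0$, with zero set exactly $Z$, such that

$$B(u)=1\ \text{ for }u\le-2,\qquad B(u)=K(u-r)-1\ \text{ for }u\ge\Delta_1/2,$$

where $K(\Delta_1/2-r)=2/(1-\eta)$. The set

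$$F_j=\big(\mathbb R\setminus(-1-3r_j,\,2r_j)\big)\setminus\bigcup_{k\le k_j+1}N_k$$

is closed and disjoint from $Z$, so $\beta_j=\inf_{F_j}B>0$. Let also $A\ge0$ be a $C^\infty$ function supported in $(-1,0)$ such that $1-A$ has exactly two zeros, both simple. Its only purpose is to make the problem feasible.

**The levels and slopes.** Choose $\delta_k\in(0,\frac12]$, $k\ge2$, such that $\delta_{k_j+1}=\delta_{k_j}\le\beta_j/2$, such that $\delta_{k+1}\le\delta_k/4$ for $k\notin\{k_j\}$, and such that $\delta_k\|\theta_k\|_{C^k}<2^{-k}$. Define

$$H_{k_j}(u)=1+\delta_{k_j}-\gamma_j(u-r_j),\qquad H_k(u)=(1+\delta_k)\left|\frac{u-a_{k+1}}{a_k-a_{k+1}}\right|^{\sigma_k}\quad(k\notin\{k_j\}),$$

where $\gamma_j>0$ and $\sigma_k\in\{\tau,\tau^2,\dots\}$. The support of $\theta_k$ does not contain $a_{k+1}$. Thus, as $\gamma_j$ or $\sigma_k$ tends to zero, $H_k$ tends to the constant $1+\delta_k$ on this support, together with all derivatives.

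We choose first the $\sigma_k$, and then the $\gamma_j$, so small that $\|\theta_k(H_k-1)\|_{C^k}\le2^{-k}$ and

$$|H_k-1-\delta_k|\le\delta_k/4,\qquad|H_k'|\le\min\{\gamma_0,\delta_k/12\}\qquad\text{on }\operatorname{supp}\theta_k.\tag{4.3}$$

When choosing $\gamma_j$ we also require

$$\gamma_j\le H_k'(u)^2/C_0\qquad\text{for }u\in Z_k,\ \ k_j<k<k_{j+1},\tag{4.4}$$

$$3\gamma_jr_j\le H_{k_j+1}(2r_j)-H_{k_j+1}(3r_j/2).\tag{4.5}$$

This is possible because each stage is finite, $H_k'\ne0$ on $Z_k$, and $H_{k_j+1}$ is strictly increasing on $(0,\infty)$. Finally, set

$$H=1+B-A+\sum_{k\ge2}\theta_k(H_k-1).$$

The series converges in every $C^m$ norm, so $H$ is $C^\infty$, and its terms are nonnegative. We have $H\ge H_k$ on $N_k$. On $Z_k$, where $B=B'=0$, we have $H=H_k$ and $H'=H_k'$. Furthermore,

$$H\ge1+2\delta_{k_j}\ \text{ outside }J_j,\qquad H\ge1+\delta_{k_j}\ \text{ on }[2r_j,\infty).\tag{4.6}$$

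Indeed, $H\ge1+\beta_j$ on $F_j$, and $H\ge1+\frac34\delta_k\ge1+3\delta_{k_j}$ on $N_k$ for $k<k_j$. These sets cover the complement of $J_j$. Any remaining point of $[2r_j,\infty)$ lies in $N_{k_j+1}$, and there $H\ge H_{k_j+1}(2r_j)=1+\delta_{k_j}$.

**Theorem 4.2** *Fix the constants of Algorithm I, the bounds $\mu_{\min},\mu_{\max}$, and integers $k_j$ with $k_1=2$ and $k_{j+1}\ge k_j+3$. The $C^\infty$ problem (4.1) constructed above is feasible, and its constraint Jacobian is nonsingular at every feasible point. Every run that satisfies A2 and starts in $[\Delta_1/2,\Delta_1]\times[-\Delta_1,\Delta_1]$, with any $\pi_1>0$, is infinite and bounded. With $\mathcal K=\bigcup_j\{k_j,k_j+1\}$, it satisfies*

$$\lim_{k\in\mathcal K}x_k=(0,0),\qquad\lim_{k\notin\mathcal K}x_k=(-1,0).$$

*Both limits are infeasible. The first is stationary for $v$, and the second is not.*

**Proof.** The feasible points are the points $(u,0)$ with $H(u)=0$. Since $H\ge1$ outside $(-1,0)$, these correspond to the two simple zeros of $1-A$, where the Jacobian is nonsingular.

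We show by induction that $x_k\in Z_k\times\{0\}$ for all $k\ge2$. By (4.3), Lemma 4.1 is applicable at all such points.

*Case (i): $k=1$.* Let $x_1=(u,w)$. The only zero of $m_1$ is $d=(r-u,-w)$, and $\|d\|_\infty\le\Delta_1$. Hence Step 2 or Step 4(a) gives $d_1=d$. We have $Q_1\le u-r+\pi_2v(x_1)$ and $v(r,0)\le2\le(1-\eta)v(x_1)$. The unit step therefore satisfies (2.4), and $x_2=(r,0)$.

*Case (ii): $k=k_j$.* Here $x_k=(r_j,0)$, and Lemma 4.1(b) gives $\pi_{k+1}\ge1/\gamma_j$. The trial points are $u'=r_j+\tau^iD$, with $D\ge r_j$. By (4.6), those with $u'\ge2r_j$ are rejected. Some trial point has $\tau r_j/2<u'-r_j\le r_j/2$, and it satisfies (2.4) by (4.5) and Lemma 4.1(c). The first accepted point therefore lies in $Z_{k_j+1}$.

*Case (iii): $k_j<k<k_{j+1}$.* Let $x_k=(u,0)$ with $u\in Z_k$. By Case (ii) and (4.4), $\pi_k\ge C_0/H'(u)^2$. Lemma 4.1(a) and the formula for $H_k$ give

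$$d_k=\big((a_{k+1}-u)/\sigma_k,\ 0\big).$$

The steplength $\sigma_k$ leads to $a_{k+1}$. It satisfies (2.4) by Lemma 4.1(c), because $|a_{k+1}-u|\le2$ and

$$H(u)-H(a_{k+1})\ge\tfrac34\delta_k-\tfrac14\delta_k\ge6|H'(u)|.$$

The earlier trial points are $u+\tau^{-i}(a_{k+1}-u)$ with $i\ge1$. We claim that they lie outside $J_j$. If $u$ and $a_{k+1}$ are on opposite sides of $[-1,0]$, the displacement exceeds $1/\tau$, which exceeds the length of $J_j$. Otherwise $u=a_k<-1$, the index $k+1$ is in stage $j$, and the trial points are at most

$$-1-3r_j+r_j\omega^{k-k_j}\Big(1-\frac{1-\omega}\tau\Big)<-1-3r_j .$$

This proves the claim. Since $H(u)+|H'(u)|\le1+\frac43\delta_k\le1+2\delta_{k_j}$, these points are rejected, by (4.6) and Lemma 4.1(a). Thus $x_{k+1}=(a_{k+1},0)$, and the induction is complete.

The two limits follow from the definition of $Z_k$, and $v=1$ at both. The origin is stationary for $v$ because $G(0)=0$ and $H'(0)=\lim_jH'(r_j)=0$. The point $(-1,0)$ is not, because $v(-1,w)=|w|+|1+2w|=1+w$ for $-\frac12\le w\le0$. □

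The integers $k_j$ may grow arbitrarily fast. The subsequence whose existence is asserted in [7, Theorem 3.12(b)] can therefore be arbitrarily sparse, while all the other iterates converge to a point of none of the three kinds named in the introduction.

### Example 2. A polynomial problem on which quadratic increases fail

Let $a\ge10^4$, $T=a^2/32$ and $V(z)=z+(1-z)^4$. With $x=(w,y,z,s,u)\in\mathbb R^5$ and the abbreviation $S=32s/a$, consider

$$\begin{aligned}\text{minimize}\quad&\tfrac12(s-a)^2+\tfrac12u^2\\ \text{subject to}\quad&w=0,\\ &h(x):=1+y^2\big(V(z)+S\big)-\tfrac18y^4u+2wu(1-z)^2=0,\\ &10y^2\ge0,\quad z\ge0,\quad s\ge0,\quad1-u\ge0.\end{aligned}\tag{4.7}$$

We take $W_k=I$, $\tau=\frac12$ and $\eta\le10^{-2}$, which includes the line search constants used in [7]. The constants $\epsilon_1,\epsilon_2$ and the radii are arbitrary.

Each variable has one role. The variable $z$ oscillates, and the redundant constraint $10y^2\ge0$ makes $y$ shrink by about half in each oscillation. The variable $s$ makes the test (2.2) fail before $\pi y^2$ becomes small. The variable $u$ records whether $\pi y^4$ is large. When it is, the point is far from stationary in the direction of $w$.

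The function $V$ is convex and positive, with $V(0)=1$ and $V'(0)=-3$. On $[0.45,1.1]$ it satisfies

$$0.54\le V\le1.11,\qquad V'\ge\tfrac13,\qquad zV'\le1.11 .$$

Consider a point and a penalty parameter with

$$w=0,\quad0<y\le10^{-3},\quad0\le S\le5,\quad0\le u\le1,\quad t:=\pi y^2\ge T/6 .$$

We say that $(x,\pi)$ is of *type A* if in addition $z=0$ and $u\le2\pi y^4$. It is of *type B* if in addition $0.45\le z\le1.1$. Both types are preserved when $\pi$ increases. At such points $v=h>0$, and decreasing $y$ reduces $v$ to first order, so the algorithm does not stop.

For a scalar $\lambda\ge0$, define $d(\lambda)$ by $x+d(\lambda)=(0,\,y/2,\,z_+,\,s_+,\,u_+)$, where

$$z_+=\max\{0,\,z-\lambda y^2V'(z)\},\quad s_+=a\max\{0,\,1-\lambda y^2/T\},\quad u_+=\min\{1,\,\lambda y^4/8\}.\tag{4.8}$$

We write $S_+=32s_+/a\in[0,32]$.

**Lemma 4.3** *If $(x_k,\pi)$ is of type A, then $d_k(\pi)=d(\lambda)$ for some $\lambda$ with $z_+\ge10^5$. If it is of type B, then $d_k(\pi)=d(\pi)$ and $z_+=0$. In both cases,*

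$$m_k(0)-m_k(d_k(\pi))=y^2\Big[V(z)+2S-S_+-V'(z)(z_+-z)-\tfrac18y^2(3u-u_+)\Big].\tag{4.9}$$

**Proof.** The vector $d(\lambda)$ satisfies the linearizations of all constraints other than $h=0$. The linearization of $h$ has the value

$$\ell(\lambda)=1+y^2\big[V'(z)(z_+-z)+S_+-S\big]+\tfrac18y^4(2u-u_+).$$

We verify (2.1) with $\lambda\in[1,\pi]$ as the multiplier of $h$. The multipliers of the bounds on $z$, $s$ and $u$ are then the positive parts of

$$\lambda y^2V'(z)-z,\qquad32\lambda y^2/a-a,\qquad\lambda y^4/8-1 .$$

They lie in $[0,\lambda]$ and satisfy complementarity. The linearization of $10y^2\ge0$ is active, and its multiplier is

$$\tfrac1{20}\Big[\lambda\big(2V(z)+2S-\tfrac12y^2u\big)-\tfrac12\Big]\in[0,\lambda].$$

The multiplier of $w=0$ is $-2\lambda u(1-z)^2$. Thus (2.1) holds provided that $2\lambda u(1-z)^2\le\pi$, that $\ell(\lambda)\ge0$, and that $\ell(\lambda)=0$ if $\lambda<\pi$.

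For type B, take $\lambda=\pi$. Then $z_+=0$, because $tV'(z)\ge T/18>1.1$. Also $\ell(\pi)>0$ and $2(1-z)^2<1$.

For type A, we have $z_+=3\lambda y^2$ and $|\ell(\lambda)-1+9\lambda y^4|\le\frac12$ for all $\lambda\ge0$. If $\ell(\pi)\ge0$, take $\lambda=\pi$, so that $z_+=3t\ge10^5$. Otherwise take a root of $\ell$ in $(0,\pi)$, so that $\lambda y^4\ge\frac1{18}$ and $z_+\ge1/(6y^2)\ge10^5$. In either case $\lambda\ge1$, and $\ell(\lambda)\ge0$ implies $\lambda y^4\le\frac16$. Hence $2\lambda u\le4\pi\lambda y^4<\pi$.

Finally, (4.9) follows from $m_k(0)=h(x_k)$ and $m_k(d(\lambda))=\ell(\lambda)$. □

The next lemma determines the steplengths.

**Lemma 4.4** *If $(x_k,\pi_{k+1})$ is of type A, then $\alpha_k\le1.1\cdot10^{-5}$ and $0.45\le z_{k+1}\le1.1$. If it is of type B, then $\alpha_k=1$.*

**Proof.** Write $x=x_k$, $d=d_k$ and $\pi=\pi_{k+1}$. We have $v=h$ on the segment from $x$ to $x+d$. Since $f$ is quadratic with $\nabla^2f\preceq I$,

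$$Q_k\le f(x)-f(x+d)+\pi\big(m_k(0)-m_k(d)\big).\tag{4.10}$$

*Type A.* Put $\xi=\alpha z_+$. Then

$$\frac{\phi_\pi(x+\alpha d)-\phi_\pi(x)}t=(1-\alpha/2)^2\big(V(\xi)-1\big)+e,\qquad|e|\le300\alpha\le0.003\,\xi .\tag{4.11}$$

To bound $e$, note that $t\ge a^2/192$, so the objective contributes at most $\alpha(a^2+1)/t\le193\alpha$. The term $y^2S$ contributes at most $64\alpha$. The term $y^4u/8$ and the remainder $(1-\alpha/2)^2-1$ contribute at most $\alpha$ each.

If $\xi\ge1.1$, then $V(\xi)-1\ge\xi/11$. Thus (4.11) is positive and the trial point is rejected. Since $\tau=\frac12$, some trial point has $0.45\le\xi\le0.9$. There $V(\xi)-1\le-0.099$, so (4.11) is at most $-0.09$. By (4.9) and (4.10), $Q_k/t\le97+12+3z_+$, and hence $\eta\alpha Q_k/t\le0.03$. This trial point therefore satisfies (2.4), which proves the claim.

*Type B.* Let $R=[\phi_\pi(x)-\phi_\pi(x+d)]/t$. For fixed $y$, the pair $(s_+,u_+)$ minimizes $f+\pi(y^2S-y^4u/8)$ subject to $s\ge0$ and $u\le1$. Hence

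$$[f(x)-f(x+d)]/t\ge S_+-S-\tfrac18y^2(u_+-u).$$

Since $v(x+d)=1+y^2(1+S_+)/4-y^4u_+/128$, we obtain

$$R\ge V(z)-\tfrac14+\tfrac34S_+-\tfrac18y^2\ge\tfrac14 .$$

Moreover, $v(x+d)-m_k(d)\le y^2\big[\frac14+zV'(z)+S+\frac18y^2\big]\le7y^2$. By (4.10), $Q_k/t\le R+7\le29R$. The unit step is therefore accepted. □

**Theorem 4.5** *Let $b>0$, and choose $a\ge10^4$ with $ba^4\ge10^6$. Apply Algorithm I to the polynomial problem (4.7), with $W_k=I$, $\tau=\frac12$, $\eta\le10^{-2}$, $x_1=(0,10^{-3},0,0,0)$ and $\pi_1\ge10^6T$. Suppose that*

$$\pi_{k+1}\ge\max\{10\pi_k,\ b\pi_k^2\}\qquad\text{whenever }\pi_{k+1}>\pi_k .$$

*Then the run satisfies Assumptions I, and $\hat x=(0,0,0,0,1)$ is an infeasible limit point that is not stationary for $v$.*

**Proof.** Let $t_k=\pi_ky_k^2$. We show by induction that, for all odd $k$,

$$(x_k,\pi_k)\text{ is of type A},\qquad t_k\ge T/5,\qquad S_k\le4,\qquad S_k=0\text{ unless }t_k<T/4.\tag{4.12}$$

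This is true for $k=1$. Suppose that it holds for $k$. By Lemma 4.4,

$$0.99\,y_k^2\le y_{k+1}^2\le y_k^2,\qquad0\le S_{k+1}\le S_k+\tfrac12,$$

and $(x_{k+1},\pi_{k+1})$ is of type B. The next step is therefore the full step (4.8) with $\lambda=\pi_{k+2}$. It gives $w_{k+2}=z_{k+2}=0$, $y_{k+2}=y_{k+1}/2$, and

$$S_{k+2}=32\max\{0,\,1-4t_{k+2}/T\},\qquad u_{k+2}=\min\{1,\,2\pi_{k+2}y_{k+2}^4\}.\tag{4.13}$$

It remains to show that $S_{k+2}\le4$, since this also implies $t_{k+2}\ge7T/32>T/5$.

If the parameter is increased at iteration $k$ or $k+1$, then $4t_{k+2}\ge9.9\,t_k>T$, and $S_{k+2}=0$. Otherwise $4t_{k+2}\le t_k$. Because (2.2) holds at iteration $k+1$, the quantity (4.9) is nonnegative there, so

$$S_{k+2}\le2S_{k+1}+3\le2S_k+4\le12 .$$

If $S_k$ were positive, we would have $t_k<T/4$, and (4.13) would give $S_{k+2}>24$. Hence $S_k=0$ and $S_{k+2}\le4$. This proves (4.12).

The run is thus infinite and bounded, and $y_k\to0$. Since $t_k\ge T/5$ for odd $k$, there are infinitely many odd $k$ with $\pi_{k+2}>\pi_k$. For each of them $S_{k+2}=0$ and

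$$2\pi_{k+2}y_{k+2}^4=\tfrac18\pi_{k+2}y_{k+1}^4\ge\frac{0.98\,b\,t_k^2}{8}\ge\frac{0.98\,ba^4}{8\cdot160^2}>1 .$$

Therefore $x_{k+2}=(0,y_{k+2},0,0,1)\to\hat x$ along these indices. Finally, $v(w,0,0,0,1)=1+w$ for $-\frac12\le w\le0$, so $\hat x$ is infeasible and not stationary. □

The large value of $\pi_1$ is only a matter of scaling, because multiplying all constraints by $M$ has the same effect as replacing $\pi$ by $M\pi$. Taking $a=10^6$, $M=10^6T$ and $b=1/M$, we obtain a failure with $\pi_1=1$ and the update $\pi\leftarrow\max\{10\pi,\pi^2\}$.

Theorems 3.5 and 4.5 together give the following threshold.

**Corollary 4.6** *Let $\tau=\frac12$, $\eta\le10^{-2}$ and $p\ge1$. Suppose that Algorithm I increases the penalty parameter by repeating $\pi\leftarrow\max\{10\pi,\pi^p\}$ until the relevant test is met. If $p<2$, then on every polynomial problem, all limit points of every run satisfying Assumptions I are stationary for $v$. If $p\ge2$, this statement is false.*

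The proof of (4.12) uses only that each increase is at least tenfold. Hence $z_k$ also oscillates under the rule $\pi\leftarrow10\pi$. This shows that the conclusion of Theorem 3.5 cannot be strengthened to convergence of the iterates, even for polynomial data.

## 5 Final Remarks

We have shown that exact penalization with bounded, uniformly positive definite Hessian approximations is a strictly weaker safeguard than a trust region. Under Assumptions I, a trust region in the step computation makes every infeasible limit point stationary. Without it, no admissible penalty update achieves this for all smooth problems. For tame constraints the property is restored by subquadratic increases, and the exponent two is sharp.

This threshold is relevant because rapid changes of the penalty parameter are used to speed up infeasibility detection [3, 6]. Our examples do not apply to those methods, whose subproblems are scaled differently. They do show that quadratic increases cannot safely be added to Algorithm I.

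Our results concern infinite runs. A code that stops as soon as $\chi_k$ falls below a positive tolerance would end Example 1 near the stationary point. We have also not studied whether all *feasible* limit points are KKT points or violate MFCQ when the penalty parameter diverges.
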